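\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Xires}{\Xi^{\mathrm{res}}}
\newcommand{\xires}{\widehat{\xi}_n^{\,\mathrm{res}}}

\begin{document}

\title{A correct restriction can make an efficient maximum likelihood estimator arbitrarily slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bura, Duarte, Forzani, Smucler and Sued (2018) conjectured that whenever an M-estimator has the usual linear expansion, its version under a correct smooth restriction has the projected expansion. We disprove this for maximum likelihood in a correctly specified regular model. Given integers $2\le q<p$ and any sequence $\epsilon_n\to0$, we construct a location model on $\real^p$ with an observed ancillary label, an infinitely differentiable log-likelihood and a score with $q$ finite moments. Its maximum likelihood estimator is efficient at every parameter value. Yet under every correct smooth restriction of dimension between $q$ and $p-1$, the error of the restricted estimator exceeds $\epsilon_n$ with probability tending to one. For affine and rank restrictions of these dimensions, the restricted estimator is still consistent. The moment order is sharp: in a regular model, consistent restricted estimators have the projected expansion once the score has a locally bounded moment of order above the dimension of the restriction.
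\end{abstract}

\noindent{\it Keywords:} M-estimation; influence function; rank restriction; regular model; counterexample

\section{Introduction}

Reduced-rank regression estimates a $k_1\times r$ coefficient matrix subject to its rank being $d<\min(k_1,r)$. It is an instance of restricted M-estimation, in which a criterion $M_n(\xi)=n^{-1}\sum_{i=1}^n m_\xi(Z_i)$ is maximised over a smooth set $\Xires\subset\real^p$ that contains the true value $\xi_0$. Under classical conditions the unrestricted maximiser satisfies
\begin{equation}\label{full}
\sqrt n(\widehat\xi_n-\xi_0)=\frac1{\sqrt n}\sum_{i=1}^n IF(Z_i)+o_p(1),\qquad IF=-V^{-1}\dot m_{\xi_0},
\end{equation}
where $V$ is the Hessian of the expected criterion at $\xi_0$. The restricted maximiser then satisfies
\begin{equation}\label{proj}
\sqrt n(\xires-\xi_0)=\frac1{\sqrt n}\sum_{i=1}^n \Pi\, IF(Z_i)+o_p(1),
\end{equation}
where $\Pi$ projects onto the tangent space of $\Xires$ at $\xi_0$, orthogonally for the inner product given by $-V$. For maximum likelihood, \eqref{proj} implies that a correct restriction never increases the asymptotic variance.

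Results of this type go back to Chernoff (1954) and Aitchison and Silvey (1958). Geyer (1994) treated general closed constraint sets. Haberman (1989), Niemiro (1992) and Hjort and Pollard (2011) studied concave criteria, and Brunel (2025) extended their theory to convex constraints. Bura et al.\ (2018) proved \eqref{proj} for sets that need not be closed or convex, and used it to derive the distribution of reduced-rank estimators in generalised linear models. Each of these results rests on a hypothesis that controls the local behaviour of the criterion. In Bura et al.\ (2018) it is a Lipschitz condition with a square integrable constant. After their Proposition~2.7, they conjectured that \eqref{full} itself can serve as the hypothesis. The restricted theory could then always be read off from the unrestricted one.

In this paper we (a) show that the conjecture fails for maximum likelihood in a regular model, and (b) find exactly how many moments of the score are needed to restore it. For $p\ge3$, a single model serves for all parameter values and all correct smooth restrictions of dimension $2,\ldots,p-1$. The unrestricted estimator is efficient, while every one of these restricted estimators is slower than a rate prescribed in advance. For an affine or rank restriction of dimension $q_s$, the conjecture holds for consistent estimators in all regular models with $\alpha\ge2$ locally bounded score moments if and only if $\alpha>q_s$. As a complement, we show that for concave criteria it holds when the score has a nonsingular covariance matrix, and can fail otherwise.

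The closest earlier examples are the inconsistent maximum likelihood estimators of Bahadur (1958) and Ferguson (1982), surveyed by Le Cam (1990). From this tradition we take the idea of a narrow peak through which one observation controls the likelihood. Such examples do not bear on the conjecture, because they spoil the unrestricted estimator. We need peaks that spoil the estimator in every submodel of the stated dimensions and leave it efficient in the full model. We achieve this with a second, higher system of peaks, which confines the unrestricted estimator to a fine random grid. The likelihood thus carries out Le Cam's discretisation device by itself [see van der Vaart (2000, Section~5.7) for that device]. The positive half of (b) is essentially known. The special role of dimension one goes back to Le Cam (1970), and moment conditions of order above the dimension to Ibragimov and Has'minskii (1981). What is new in (b) is that this order cannot be lowered even when \eqref{full} holds at every parameter value.

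We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Gradients of real functions are column vectors, and $\dot m_\xi$ is the gradient in $\xi$. The letter $C$ denotes constants that may change from line to line. Statement numbers from Bura et al.\ (2018) refer to the arXiv version.

\section{M-estimators}

Let $Z_1,Z_2,\ldots$ be independent with law $P$, let $\Xi\subset\real^p$ be open, and put $M(\xi)=Pm_\xi$. Following Bura et al.\ (2018), an estimator with values in a set $A$ is a \emph{weak} M-estimator over $A$ if its criterion value is within $o_p(1)$ of $\sup_AM_n$. It is a \emph{strong} M-estimator if the difference is $o_p(n^{-1})$. The next condition gives meaning to the terms of \eqref{full}.

\begin{condition}\label{basic}
For almost every $z$, $m_\xi(z)$ is differentiable at $\xi_0\in\Xi$, with $P\dot m_{\xi_0}=0$ and $P|\dot m_{\xi_0}|^2<\infty$. The function $M$ is finite, and $M(\xi_0+t)=M(\xi_0)+\frac12t^TVt+o(|t|^2)$ with $V$ symmetric and negative definite.
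\end{condition}

\subsection{Restricted M-estimators}

A set $\Xires\subset\Xi$ is a \emph{smooth restriction of dimension $q_s\ge1$ at $\xi_0$} if it satisfies the following.

\begin{condition}\label{smooth}
There are an open neighbourhood $\mathcal N$ of $\xi_0$, an open set $\mathcal S\subset\real^{q_s}$ containing $0$, and a twice continuously differentiable homeomorphism $h:\mathcal S\to\Xires\cap\mathcal N$, such that $h(0)=\xi_0$ and the Jacobian $\nabla h(0)$ has rank $q_s$.
\end{condition}

The tangent space $T$ is the column span of $\nabla h(0)$. Condition~\ref{smooth} is the local structure that Bura et al.\ (2018) require in their Conditions 2.2, 2.5 and 2.6. Their conjecture is that \eqref{full} implies \eqref{proj} for such restrictions.

Condition~\ref{smooth} says nothing about $\Xires$ away from $\xi_0$. For statements about consistency we use a global notion of smallness.

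\begin{definition}\label{thin}
A set $A\subset\real^p$ is \emph{thin} if, for some $C$ and all $R\ge1$ and $0<\delta\le1$,
\[
\vol\{x:|x|\le R,\ \dist(x,A)\le\delta\}\le CR^C\delta .
\]
\end{definition}

Proper affine subspaces are thin. So are sets of rank deficient matrices, as we verify in the proof of Corollary~\ref{rank}.

\subsection{Concave criterion functions}

We first dispose of concave criteria, for which the conjecture can fail only in a degenerate way. All proofs are in Section~\ref{proofs}.

\begin{proposition}\label{concave}
Let $\Xi$ be convex, let $m_\xi(z)$ be concave in $\xi$, and assume Condition~\ref{basic}.
\begin{enumerate}
\item[(a)] Suppose that $P\dot m_{\xi_0}\dot m_{\xi_0}^T$ is nonsingular and that some strong M-estimator over $\Xi$ satisfies \eqref{full}. Then, under Condition~\ref{smooth}, every strong M-estimator over $\Xires$ satisfies \eqref{proj}.
\item[(b)] Without nonsingularity this can fail, even when $m_\xi$ is strictly concave, $\Xires$ is a line, and every strong M-estimator over $\Xi$ satisfies \eqref{full}.
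\end{enumerate}
\end{proposition}

In the example for (b), the restricted estimator keeps the rate $n^{-1/2}$ and only its influence function changes. The example of the next section has a nonsingular score covariance, and the rate itself is lost.

\section{Restricted maximum likelihood estimators in regular models}

\subsection{Regular models}

A family $\{P_\xi:\xi\in\real^p\}$ with positive densities $f_\xi$ is called \emph{regular} if $m_\xi(z)=\log f_\xi(z)$ is continuously differentiable in $\xi$ for every $z$, and the Fisher information $\mathcal I(\xi)=P_\xi\dot m_\xi\dot m_\xi^T$ is finite, continuous and nonsingular. Such a family is differentiable in quadratic mean and locally asymptotically normal, and its score has mean zero [van der Vaart (2000, Lemma~7.6 and Theorem~7.2)]. In a regular model we take $P=P_{\xi_0}$ and read \eqref{full} and \eqref{proj} with $V=-\mathcal I(\xi_0)$. Expansion \eqref{full} then says that $\widehat\xi_n$ is efficient.

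We say that the score has \emph{$\alpha$ moments} if $P_\xi|\dot m_\xi|^\alpha$ is locally bounded in $\xi$. The following sufficient condition comes from the method of Ibragimov and Has'minskii (1981). We include a short proof for completeness.

\begin{proposition}\label{moments}
Consider a regular model and a smooth restriction of dimension $q_s$ at $\xi_0$. If the score has $\alpha$ moments for some $\alpha\ge2$ with $\alpha>q_s$, then every consistent strong M-estimator over $\Xires$ satisfies \eqref{proj}.
\end{proposition}

For $q_s=1$ the moment condition holds in every regular model. Proposition~\ref{moments} does not use \eqref{full}, so one might hope that assuming \eqref{full} lowers the number of moments required. We show next that it does not.

\subsection{A labelled location model}

Let $f_1,f_2,\ldots$ be known densities on $\real^p$. We observe $Z=(K,X)$, where
\begin{equation}\label{model}
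\pr(K=k)=\pi_k=\frac1{k(k+1)},\qquad X\mid K=k\ \text{ has density }f_k(x-\xi).
\end{equation}
The label $K$ is ancillary and tells us which error law produced the measurement. Up to a term free of $\xi$, the log-likelihood is $m_\xi(k,x)=\log f_k(x-\xi)$. Theorem~\ref{main} is the main result of the paper.

\begin{theorem}\label{main}
Let $2\le q<p$ be integers and let $\epsilon_n>0$ tend to zero. There are positive, even, infinitely differentiable densities $f_k$ such that model \eqref{model} has the following properties at every $\xi_0\in\real^p$.
\begin{enumerate}
\item[(a)] The model is regular and its score has $q$ moments. The function $M$ is twice continuously differentiable and strictly concave, and Condition~\ref{basic} holds with $V=-\mathcal I(\xi_0)$.
\item[(b)] The likelihood attains its maximum for every sample, and every strong M-estimator over $\real^p$ satisfies \eqref{full}.
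\item[(c)] For every smooth restriction at $\xi_0$ of dimension $q_s\in\{q,\ldots,p-1\}$, every weak M-estimator $\xires$ over $\Xires$ satisfies
\[
\pr\big(|\xires-\xi_0|>\epsilon_n\big)\to1 .
\]
\item[(d)] If the restriction in (c) is also thin, then $\xires\to\xi_0$ in probability, and the likelihood ratio statistic $2n(\sup_{\real^p}M_n-\sup_{\Xires}M_n)$ tends to infinity in probability.
\end{enumerate}
\end{theorem}

Restricted strong M-estimators exist because the likelihood is bounded above, and they are in particular weak M-estimators. Taking $\epsilon_n=n^{-1/4}$ disproves the conjecture. Merely fixing one coordinate of $\xi$ at its true value already destroys the rate.

Each $f_k$ is a normal density modified on a set of very small probability. It has high peaks at the points of a lattice, and ridges of half that logarithmic height along coordinate subspaces of codimension $q$. The heights grow so fast with $k$ that the observation with the largest label outweighs all the others. The unrestricted estimator must then sit on a peak of that observation, and the rest of the sample chooses efficiently among the peaks. A restriction of dimension $q,\ldots,p-1$ misses the peaks near $\xi_0$ but crosses a ridge. Its estimator is therefore no more accurate than that one observation.

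\begin{corollary}\label{sharp}
Let $\alpha\ge2$, and let $\Xires\subset\real^p$ be a thin smooth restriction of dimension $q_s<p$ at $\xi_0$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every regular model whose score has $\alpha$ moments and whose unrestricted strong M-estimators satisfy \eqref{full} at every parameter value, every consistent strong M-estimator over $\Xires$ satisfies \eqref{proj}.
\item[(ii)] $\alpha>q_s$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{incons}
A variant of the construction satisfies (a) and (b) of Theorem~\ref{main}, while no weak M-estimator over any of the restrictions in (c) is consistent.
\end{remark}

\section{Application: rank restrictions}

Identify $\xi$ with a $k_1\times r$ matrix $\beta$, so that $p=k_1r$. Model \eqref{model} is then a multivariate linear regression with a known error law, in which each unit is measured at the $r$ coordinate vectors of the predictor space. The matrices of rank $d$ form a smooth restriction of dimension $d(k_1+r-d)$ at each of their points [Bura et al.\ (2018, Proposition~3.2)].

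\begin{corollary}\label{rank}
Let $1\le d_0<\min(k_1,r)$ and let $\epsilon_n>0$ tend to zero. There is a regular model \eqref{model}, whose score has $d_0(k_1+r-d_0)$ moments, in which the unrestricted maximum likelihood estimator is efficient at every $\beta$ and the following holds. Whenever the true matrix has rank $d$ with $d_0\le d<\min(k_1,r)$, every strong M-estimator over the matrices of rank $d$ is consistent, but its error exceeds $\epsilon_n$ with probability tending to one. The likelihood ratio test of the true rank, with any fixed critical value, rejects with probability tending to one.
\end{corollary}

For instance, the workforce study analysed by Bura et al.\ (2018) has a $3\times12$ coefficient block of rank one. For a matrix parameter of this size and rank, fourteen moments of the score together with efficiency of the full-rank estimator guarantee no rate at all for the reduced-rank estimator. Any moment of order above fourteen guarantees \eqref{proj} for consistent estimators. The multinomial logit model fitted in that study has a concave log-likelihood, and our example does not affect its analysis.

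\section{Discussion}

The Lipschitz condition in Proposition~2.7 of Bura et al.\ (2018) cannot be replaced by the expansion \eqref{full}. This remains so if one adds correct specification, an infinitely differentiable log-likelihood, constant nonsingular Fisher information and consistency of the restricted estimator. The efficiency gain from a rank restriction therefore depends on further properties of the likelihood. Concavity is one such property (Proposition~\ref{concave}), and enough score moments is another (Proposition~\ref{moments}).

The failure concerns the restricted maximiser only. Suppose that \eqref{full} holds and that $\widehat J$ is a consistent estimator of $-V$. Minimising $(\xi-\widehat\xi_n)^T\widehat J(\xi-\widehat\xi_n)$ over $\Xires$ then gives an estimator satisfying \eqref{proj}, by classical minimum distance theory [see, e.g., Shapiro (1986)]. In our model this projection of the unrestricted estimator is efficient, although the restricted maximum likelihood estimator is arbitrarily slow.

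Our densities are built for the purpose and depend on the sequence $\epsilon_n$. We do not know whether the same behaviour can occur in a location family without a label.

\section{Proofs}\label{proofs}

By translation we take $\xi_0=0$ throughout. Put
\[
J=-V,\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\dot m_0(Z_i),\qquad A_n(u)=n\{M_n(u/\sqrt n)-M_n(0)\}.
\]
Both positive results end with the following standard step, which is the argument of Chernoff (1954).

\begin{lemma}\label{chernoff}
Assume Condition~\ref{smooth}, $J>0$ and $\Delta_n=O_p(1)$. Suppose that $A_n(u)=u^T\Delta_n-\frac12u^TJu+o_p(1)$ uniformly over $u\in\sqrt n\,\Xires$ with $|u|\le R$, for every $R$. Then every strong M-estimator over $\Xires$ with $\widehat u=\sqrt n\,\xires=O_p(1)$ satisfies \eqref{proj}.
\end{lemma}

\begin{proof}
Within any bounded set, each point of $\sqrt n\,\Xires$ is at distance $o(1)$ from $T$, and conversely. Put $u_n=J^{-1}\Delta_n$ and $|u|_J^2=u^TJu$. Comparing $\widehat u$ with a point of $\sqrt n\,\Xires$ near $\Pi u_n$ gives $|\widehat u-u_n|_J^2\le|\Pi u_n-u_n|_J^2+o_p(1)$. Since $\widehat u=\Pi\widehat u+o_p(1)$, Pythagoras' theorem yields $\widehat u-\Pi u_n=o_p(1)$.
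\end{proof}

\begin{proof}[Proof of Proposition~\ref{concave}]
(a) After a linear change of parameter, $J=I_p$. The function $R(z,\xi)=m_0(z)+\xi^T\dot m_0(z)-m_\xi(z)$ is nonnegative and convex in $\xi$. With $Q_n(u)=\sum_iR(Z_i,u/\sqrt n)$ we have $A_n(u)=u^T\Delta_n-Q_n(u)$ and $\E Q_n(u)\to|u|^2/2$. The values of a nonnegative convex function at the vertices of a cube bound both the function and its Lipschitz constant on smaller concentric cubes. Hence $(Q_n)$ is tight for locally uniform convergence.

Let $(\Delta,Q)$ be a subsequential limit in law of $(\Delta_n,Q_n)$. We claim that $\Delta$ and $Q$ are independent. Fix $t\in\real^p$ and finitely many $u_l\in\real^p$ and $\lambda_l\ge0$. Set
\[
G=\sum_l\lambda_lR(Z,u_l/\sqrt n),\qquad U=e^{\mathrm it^T\dot m_0(Z)/\sqrt n}-1,\qquad W=e^{-G}-1 .
\]
The expectations of $G$, $U$ and $W$ are $O(1/n)$, and $W^2\le|W|\le G$. Therefore
\[
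\E|UW|\le\frac{|t|}{\sqrt n}\Big[n^{1/4}\,\E G+\big(P|\dot m_0|^2 1\{|\dot m_0|>n^{1/4}\}\big)^{1/2}(\E G)^{1/2}\Big]=o(1/n).
\]
It follows that $\{\E(1+U)(1+W)\}^n-\{\E(1+U)\}^n\{\E(1+W)\}^n\to0$. The joint Fourier--Laplace transform of the limit thus factorises, which proves the claim.

By \eqref{full}, $\Delta$ maximises $u^T\Delta-Q(u)$ almost surely. That is, $\Delta$ is a subgradient of $Q$ at $\Delta$. As $\Delta$ has a positive density and is independent of $Q$, Fubini's theorem shows that almost surely $\nabla Q(x)=x$ for almost every $x$. Since $Q(0)=0$, we get $Q(u)=|u|^2/2$. Hence $A_n(u)=u^T\Delta_n-|u|^2/2+o_p(1)$ locally uniformly. By concavity, the set $\{A_n\ge-1\}$ is bounded in probability. It contains $\sqrt n\,\xires$ with probability tending to one, and Lemma~\ref{chernoff} applies.

(b) Let $Z=(X,W)$, where $X$ is standard normal and $W$ is independent of $X$ with density $3w^2$ on $(0,1)$. On $\real^2$ put
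\[
m_\xi(Z)=X\xi_1-\frac{\xi_1^2}2-\frac{\xi_2^2}4-\frac{(|\xi_2|-W)_+}{6W^2}.
\]
Then $M$ is finite, $M(\xi)=-|\xi|^2/2$ for $|\xi_2|\le1$, and $\dot m_0=(X,0)^T$. The maximiser is $(\overline X,0)^T$, and $M_n(\xi)$ falls short of the maximum by at least $(\xi_1-\overline X)^2/2+\xi_2^2/4$. So \eqref{full} holds for every strong M-estimator. With probability tending to one, $\min_iW_i>n^{-2/5}>|\overline X|$. On this event the maximiser over the line $\xi_1=\xi_2$ has both coordinates equal to $2\overline X/3$, whereas \eqref{proj} predicts $\overline X/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{moments}]
Differentiability in quadratic mean, with $\mathcal I(0)$ nonsingular and $\nabla h(0)$ injective, gives $c,\rho>0$ such that $\int(f_{h(s)}f_0)^{1/2}\le1-c|s|^2$ for $|s|\le2\rho$. For $|v|\le2\rho\sqrt n$ put
\[
Y_n(v)=\prod_{i=1}^n\big\{f_{h(v/\sqrt n)}(Z_i)/f_0(Z_i)\big\}^{1/\alpha}.
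\]
Since $\alpha\ge2$, we have $\E Y_n(v)\le\{\E Y_n(v)^{\alpha/2}\}^{2/\alpha}\le e^{-2c|v|^2/\alpha}$. With $\xi=h(v/\sqrt n)$, a change of measure and the Marcinkiewicz--Zygmund inequality give
\[
\E|\nabla Y_n(v)|^\alpha\le C\,\E_\xi\Big|n^{-1/2}\sum_i\dot m_\xi(Z_i)\Big|^\alpha\le C .
\]
Let $Q\subset\real^{q_s}$ be a unit cube that meets $\{|v|\le\rho\sqrt n\}$, with $n$ large. Let $H_Q$ be the H\"older seminorm of $Y_n$ on $Q$ with exponent $\kappa=1-q_s/\alpha>0$. Morrey's inequality states that $H_Q^\alpha\le C\int_Q|\nabla Y_n|^\alpha$ [Evans and Gariepy (1992, Section~4.5)]. Thus $\E H_Q\le C$.

Averaging over a subcube of side $\lambda\le1$ shows that $\sup_QY_n\le\lambda^{-q_s}\int_QY_n+C\lambda^\kappa H_Q$. Take $\lambda^{q_s}=\exp\{-c\,\dist(0,Q)^2/\alpha\}$. We obtain $\E\sup_QY_n\le C\exp\{-c'\dist(0,Q)^2\}$ for some $c'>0$. Summing over cubes, the expected supremum of $Y_n$ over $R\le|v|\le\rho\sqrt n$ tends to zero as $R\to\infty$, uniformly in large $n$. At a strong M-estimator, $Y_n\ge1-o_p(1)$. A consistent one is therefore $\sqrt n$-consistent.

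The bound on $H_Q$ also makes $Y_n$ asymptotically equicontinuous on bounded sets. Hence the pointwise expansion given by local asymptotic normality holds uniformly there, and Lemma~\ref{chernoff} applies.
\end{proof}

Lemmas~\ref{peaks}--\ref{miss} prepare the proof of Theorem~\ref{main}. The first builds the peaks and ridges. Its logarithmic cut-off is the usual device for showing that a point of $\real^q$ has zero $q$-capacity.

\begin{lemma}\label{peaks}
Let $2\le q<p$ and $\sigma,\tau,\delta,\eta>0$, and let $\phi$ be the $N(0,\sigma^2I_p)$ density. There is an even, infinitely differentiable $b:\real^p\to[0,1]$, with bounded derivatives of each order, such that
\begin{enumerate}
\item[(i)] $b=1$ on $\tau\mathbb Z^p$;
\item[(ii)] $b(x)\ge1/2$ if $|x|\le\sqrt\sigma$ and at least $q$ coordinates of $x$ vanish;
\item[(iii)] if $\dist(x,\tau\mathbb Z^p)>\delta$, then $b(x)\le1/2$, and $b(x)=0$ unless $|x|\le2\sqrt\sigma$ and $\min_l|x_l|\le\delta$;
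\item[(iv)] $\int\{b(x-\xi)+|\nabla b(x-\xi)|^q\}\phi(x)\,dx\le\eta$ for every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta:\real\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(x)=\theta(2-|x|)$ for $x\in\real^p$. Take $0<\lambda<\min(1,\tau,\delta)/4$, and for $y\in\real^q$ define
\[
\psi(y)=\theta\Big(\frac{\log|y|}{\log\lambda}-1\Big),\qquad\psi(0)=1.
\]
Then $\psi=1$ for $|y|\le\lambda^2$, $\psi=0$ for $|y|\ge\lambda$, and $|\nabla\psi(y)|\le C/\{|y|\log(1/\lambda)\}$. Hence
\begin{equation}\label{capacity}
\int_{\real^q}(\psi+|\nabla\psi|^q)\le C\lambda^q+C\{\log(1/\lambda)\}^{1-q}.
\end{equation}
For each set $I$ of $q$ coordinates let $g_I(x)=\psi(x_I)\chi(x/\sqrt\sigma)$, and put
\[
g=1-\prod_I(1-g_I),\qquad v(x)=\sum_{z\in\tau\mathbb Z^p}\chi\Big(\frac{x-z}\lambda\Big),\qquad b=v+\tfrac12(1-v)g .
\]
The terms of $v$ have disjoint supports, and (i)--(iii) follow directly.

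For (iv), note that $b\le v+\sum_Ig_I$ and $|\nabla b|\le|\nabla v|+\sum_I|\nabla g_I|$. Since $q\ge2$, \eqref{capacity} shows that $\int_{\real^p}(g_I+|\nabla g_I|^q)\to0$ as $\lambda\to0$. The integral of $v+|\nabla v|^q$ over one lattice cell is at most $C\lambda^{p-q}$, which also tends to zero. Both $\phi$ and its periodisation are bounded, so (iv) holds for small $\lambda$.
\end{proof}

\begin{lemma}\label{tilt}
Given $\sigma,c,\gamma>0$, there is $\eta>0$ with the following property. Let $b$ be as in Lemma~\ref{peaks}, for any $\tau$ and $\delta$. Put $a=cb$, $N=\int\phi e^a$ and $f=\phi e^a/N$, and let $X$ have density $f$. Then, for every $\xi$,
\begin{enumerate}
\item[(i)] $1\le N\le2$, $\int|f-\phi|\le\gamma$ and $\E|X|^q\le2\int|x|^q\phi(x)\,dx$;
\item[(ii)] $\E|\nabla a(X-\xi)|^q\le\gamma^q$;
\item[(iii)] the even function $G(\xi)=\E a(X-\xi)$ satisfies $0\le G(\xi)\le\gamma$ and $\|\nabla^2G(\xi)\|\le\gamma$;
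\item[(iv)] $\E\exp\{a(X-\xi)-a(X)\}\le\exp(|\xi|^2/8)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $N\ge1$, $f\le e^c\phi$, $0\le e^a-1\le e^cb$ and $b^2\le b$. They give $N-1\le e^c\eta$, $\int|f-\phi|\le2e^c\eta$ and
\[
\E|X|^q\le\int|x|^q\phi+e^c\eta^{1/2}\Big(\int|x|^{2q}\phi\Big)^{1/2}.
\]
They also give $\E|\nabla a(X-\xi)|^q\le c^qe^c\eta$ and $G\le ce^c\eta$. Integration by parts yields
\[
\nabla^2G(\xi)=\E\big[\nabla a(X-\xi)\{\sigma^{-2}X-\nabla a(X)\}^T\big].
\]
By the Cauchy--Schwarz inequality and the preceding bounds, this tends to zero with $\eta$, uniformly in $\xi$ and $b$. This proves (i)--(iii) for small $\eta$.

The expectation in (iv) equals $N(\xi)/N(0)$, where $N(\xi)=\int\phi(x)e^{a(x-\xi)}dx$ is even. Moving the derivatives onto $\phi$,
\[
\|\nabla^2N(\xi)\|=\Big\|\int\nabla^2\phi(x)\{e^{a(x-\xi)}-1\}\,dx\Big\|\le e^c\eta^{1/2}\Big(\int\|\nabla^2\phi\|^2/\phi\Big)^{1/2}.
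\]
For small $\eta$ this is at most $1/4$. Then $N(\xi)\le N(0)+|\xi|^2/8$, and (iv) follows from $N(0)\ge1$.
\end{proof}

\medskip
\noindent\textbf{Construction of the densities.} Put
\[
c_k=(k!)^3,\qquad \sigma_k=\min\Big\{1,\ \max\Big(k^{-1/(2q)},\ \sup_{n\ge\sqrt k}\sqrt{\epsilon_n}\Big)\Big\}.
\]
Then $k^{-1/(2q)}\le\sigma_k\le1$ and $\sigma_k\to0$. In particular $\sum_k\pi_k\sigma_k^{-q}<\infty$, and $w=\sum_k\pi_k\sigma_k^{-2}$ lies in $[1,\infty)$.

We define functions $a_k=c_kb_k$ recursively. Let $B_0=1$. Once $a_1,\ldots,a_j$ are defined, let $B_j\ge1$ be a bound for the norms of their derivatives of orders one, two and three. At step $k$, let $j_k$ be the largest $j\in\{1,\ldots,k-1\}$ such that
\begin{equation}\label{slow}
2^jB_j\le k^{1/4},
\end{equation}
with $j_k=1$ if there is none. Set
\[
\tau_k=\frac1{j_k\sqrt k},\qquad\delta_k=\frac{e^{-c_k}}{B_{k-1}}.
\]
Take $\eta_k$ from Lemma~\ref{tilt} with $(\sigma,c,\gamma)=(\sigma_k,c_k,2^{-k})$. Then take $b_k$ from Lemma~\ref{peaks} with parameters $(\sigma_k,\tau_k,\delta_k,\eta_k)$. Let $\phi_k$, $f_k$ and $G_k$ be the corresponding functions, and put $H_k=\nabla^2G_k(0)$. Each fixed $j$ satisfies \eqref{slow} for all large $k$, so $j_k\to\infty$.

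Given a sample from \eqref{model}, let $L=\max_iK_i$. Let $*$ be the first index with $K_*=L$, and define
\[
\mathcal G=X_*+\tau_L\mathbb Z^p,\qquad w_n=\frac1n\sum_i\sigma_{K_i}^{-2},\qquad U_n=\frac1{\sqrt n}\sum_i\sigma_{K_i}^{-2}X_i,\qquad\widetilde X=\frac{U_n}{w_n\sqrt n}.
\]
We have $1\le w_n\to w$ almost surely. Also $U_n=O_p(1)$, because its summands are centred and square integrable by Lemma~\ref{tilt}(i). Given the labels, the $X_i$ are independent with densities $f_{K_i}$.

Since $\pr(L<k)=(1-1/k)^n$, the ratio $n/L$ converges in law to a standard exponential variable. The probability that two labels coincide at a value above $n^{3/4}$ is at most $n^2\sum_{k>n^{3/4}}k^{-4}\to0$. Hence the event
\[
\Omega_n=\big\{K_i<L\text{ for all }i\ne*,\quad\sqrt n\le L\le n^2,\quad w_n\le2w,\quad|\widetilde X|\le1\big\}
\]
has probability tending to one. The next lemma shows that observation $*$ outweighs the others on $\Omega_n$.

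\begin{lemma}\label{dominate}
For large $n$, the following holds on $\Omega_n$. If $|\xi'|\le1$ and $M_n(\xi)\ge M_n(\xi')-1$, then
\[
|\xi|\le c_L\qquad\text{and}\qquad b_L(X_*-\xi)\ge b_L(X_*-\xi')-\tfrac14 .
\]
\end{lemma}

\begin{proof}
Up to a term free of $\xi$,
\[
M_n(\xi)=-\frac{w_n}2|\xi-\widetilde X|^2+\frac1n\sum_{i\ne*}a_{K_i}(X_i-\xi)+\frac{c_L}n\,b_L(X_*-\xi).
\]
The middle term lies in $[0,c_{L-1}]$, and $w_n|\xi'-\widetilde X|^2/2\le4w$. The hypothesis therefore gives
\[
\tfrac12|\xi-\widetilde X|^2+\frac{c_L}n\{b_L(X_*-\xi')-b_L(X_*-\xi)\}\le(2+4w)c_{L-1}.
\]
As $n\le L^2$ and $c_L=L^3c_{L-1}$, the difference in braces is at most $(2+4w)/L$. Moreover $|\xi-\widetilde X|^2\le(6+8w)c_L$. Both claims follow, since $L\ge\sqrt n$.
\end{proof}

\begin{lemma}\label{miss}
If $A$ is thin, then with probability tending to one no $\xi\in A$ with $|\xi|\le c_L$ lies within distance $\delta_L$ of $\mathcal G$.
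\end{lemma}

\begin{proof}
Condition on $L=k$. If such a $\xi$ exists, then $\mathcal G$ meets the set
\[
F_k=\{x:|x|\le c_k+1,\ \dist(x,A)\le\delta_k\}.
\]
By unimodality in each coordinate,
\[
\sum_{z\in\tau_k\mathbb Z^p}\phi_k(x-z)\le(\tau_k^{-1}+\sigma_k^{-1})^p\le(2k^2)^p .
\]
By Lemma~\ref{tilt}(i), the probability that $\mathcal G$ meets $F_k$ is thus at most
\[
2^{-k}+(2k^2)^p\,\vol(F_k)\le2^{-k}+C(2k^2)^p(c_k+1)^Ce^{-c_k}.
\]
This tends to zero as $k\to\infty$, and $L\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The model is translation equivariant, and translations preserve smooth restrictions and thin sets. So it is enough to treat $\xi_0=0$.

\emph{Part (a).} The score is $\dot m_0(K,X)=\sigma_K^{-2}X-\nabla a_K(X)$. By Lemma~\ref{tilt}(i) and (ii),
\[
P|\dot m_0|^q\le C\sum_k\pi_k(\sigma_k^{-q}+1)<\infty .
\]
The score is centred by symmetry, and the law of $\dot m_\xi$ under $P_\xi$ does not depend on $\xi$. By Lemma~\ref{tilt}(i) and (iii), $M$ is finite and
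\[
M(\xi)-M(0)=-\frac w2|\xi|^2+\sum_k\pi_k\{G_k(\xi)-G_k(0)\}.
\]
Here $\nabla G_k(0)=0$ and $\|\nabla^2G_k\|\le2^{-k}$. So $M$ is twice continuously differentiable, with $\nabla M(0)=0$ and $\nabla^2M\le-I_p/2$. Since $\int\nabla^2f_k=0$, the Fisher information for location of $f_k$ is $-\int f_k\nabla^2\log f_k=\sigma_k^{-2}I_p-H_k$. Summing over $k$ gives
\[
\mathcal I(\xi)=wI_p-\sum_k\pi_kH_k=-V=J\ge I_p/2 .
\]

\emph{Part (b).} For each sample, $M_n$ is continuous and tends to $-\infty$ at infinity, so its maximum is attained. Write
\[
A_n(u)=\Phi(u)+a_L(X_*-u/\sqrt n)-a_L(X_*),\qquad\Phi(u)=u^TU_n-\frac{w_n}2|u|^2+D(u),
\]
where
\[
D(u)=\sum_{i\ne*}\{a_{K_i}(X_i-u/\sqrt n)-a_{K_i}(X_i)\}.
\]
Let $j=j_L$, which tends to infinity in probability. The grid $\mathcal U=\sqrt n\,\mathcal G$ has mesh $t=(n/L)^{1/2}/j$. By \eqref{slow} and the limit law of $n/L$, with probability tending to one
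\begin{equation}\label{mesh}
j^{-2}\le t\le j^{-1/2}\qquad\text{and}\qquad B_j\le2^{-j}\sqrt n .
\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by the labels and $X_*$. The grid $\mathcal U$, the integer $j$ and the event \eqref{mesh} are $\mathcal F$-measurable. Given $\mathcal F$, the $X_i$ with $i\ne*$ are independent with densities $f_{K_i}$.

\emph{Step 1: reduction to the grid.} Let $\widehat\xi_n$ be a strong M-estimator. For large $n$ on $\Omega_n$, the grid $\mathcal G$ has a point $\xi'$ in the unit ball, and $b_L(X_*-\xi')=1$. By Lemma~\ref{dominate}, with probability tending to one, $|\widehat\xi_n|\le c_L$ and $b_L(X_*-\widehat\xi_n)\ge3/4$. By Lemma~\ref{peaks}(iii), there is then $\widehat u\in\mathcal U$ with
\[
|\sqrt n\,\widehat\xi_n-\widehat u|\le\sqrt n\,\delta_L=o_p(1).
\]
The mean value theorem and the choice of $\delta_L$ give
\[
|\Phi(\sqrt n\,\widehat\xi_n)-\Phi(\widehat u)|\le n\delta_L\{2w(c_L+2)+B_{L-1}\}\le CL^2c_Le^{-c_L}=o_p(1).
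\]
The term $a_L(X_*-u/\sqrt n)$ attains its maximum $c_L$ at every point of $\mathcal U$. Consequently,
\begin{equation}\label{gridmax}
\Phi(\widehat u)\ge\sup_{u\in\mathcal U}\Phi(u)-o_p(1).
\end{equation}

\emph{Step 2: distant grid points.} Lemma~\ref{tilt}(iv) gives $\E(e^{D(u)}\mid\mathcal F)\le e^{|u|^2/8}$. On the event \eqref{mesh}, Markov's inequality yields
\[
\pr\big(D(u)>|u|^2/4\text{ for some }u\in\mathcal U\text{ with }|u|>j\ \big|\ \mathcal F\big)
\le\sum_{u\in\mathcal U,\,|u|>j}e^{-|u|^2/8}\le Cj^{2p}e^{-j^2/16}.
\]
Recall that $w_n\ge1$ and $U_n=O_p(1)$. With probability tending to one, we thus have
\begin{equation}\label{far}
\Phi(u)\le-j^2/8\qquad\text{for all }u\in\mathcal U\text{ with }|u|>j .
\end{equation}

\emph{Step 3: the remaining grid points.} For $i\ne*$ put
\[
R_i(u)=a_{K_i}(X_i-u/\sqrt n)-a_{K_i}(X_i)+\frac{u^T\nabla a_{K_i}(X_i)}{\sqrt n}-\frac{u^TH_{K_i}u}{2n}.
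\]
Since $a_k$ and $f_k$ are even, the conditional mean of $R_i(u)$ given $\mathcal F$ is
\[
G_{K_i}(u/\sqrt n)-G_{K_i}(0)-\frac{u^TH_{K_i}u}{2n}.
\]
If $K_i\le j$, Taylor's theorem bounds the absolute value of this mean by $B_j|u|^3n^{-3/2}$, and the conditional variance by $B_j^2|u|^4n^{-2}$. If $K_i>j$, Lemma~\ref{tilt}(iii) bounds the absolute mean by $2^{-j}|u|^2/n$. In this case, writing the increment of $a_{K_i}$ as an integral of its gradient and using Lemma~\ref{tilt}(ii) bounds the variance by $4^{1-j}|u|^2/n$.

On the event \eqref{mesh} and for $|u|\le j$, in both cases the absolute mean is at most $2^{-j}j^3/n$ and the variance is at most $4^{1-j}j^4/n$. The ball $|u|\le j$ contains at most $(3j^3)^p$ points of $\mathcal U$. Conditional independence therefore gives
\[
\E\Big[\max_{u\in\mathcal U,\,|u|\le j}\Big\{\sum_{i\ne*}R_i(u)\Big\}^2\ \Big|\ \mathcal F\Big]\le5(3j^3)^pj^6\,4^{-j}=o_p(1).
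\]
Thus, uniformly over these grid points,
\begin{equation}\label{near}
\Phi(u)=u^T\Delta_n'-\tfrac12u^TJ_nu+o_p(1),
\end{equation}
where
\[
\Delta_n'=\Delta_n+n^{-1/2}\nabla a_L(X_*),\qquad J_n=w_nI_p-\frac1n\sum_{i\ne*}H_{K_i}\ge I_p/2 .
\]
Lemma~\ref{tilt}(ii) gives $\Delta_n'=\Delta_n+o_p(1)$, and the law of large numbers gives $J_n\to J$.

The quadratic in \eqref{near} is maximised at $u_n=J_n^{-1}\Delta_n'=O_p(1)$, and its maximum is nonnegative. Since $t=o_p(1)$, some grid point attains this maximum up to $o_p(1)$. By \eqref{gridmax} and \eqref{far}, $|\widehat u|\le j$ with probability tending to one. Then \eqref{gridmax} and \eqref{near} give $(\widehat u-u_n)^TJ_n(\widehat u-u_n)=o_p(1)$. Hence $\sqrt n\,\widehat\xi_n=J^{-1}\Delta_n+o_p(1)$, which is \eqref{full}.

\emph{Part (c).} Since $q_s\ge q$, some set $I$ of $q$ rows of $\nabla h(0)$ is linearly independent. By the inverse function theorem there are $\rho,C_0>0$ with the following property. For every $y\in\real^q$ with $|y|\le\rho$, some $\xi'\in\Xires$ has $\xi'_I=y$ and $|\xi'|\le C_0|y|$.

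After decreasing $\rho$, the set $A=\Xires\cap\{|\xi|\le\rho\}$ lies in the image under $h$ of a compact ball. It can thus be covered by $C\delta^{-q_s}$ balls of radius $\delta$, for every $\delta\le1$. As $q_s\le p-1$, the set $A$ is thin.

By Lemma~\ref{tilt}(i), $X_*/\sigma_L$ converges in law to $N(0,I_p)$. Also $\sigma_L\to0$ in probability. Apply the property above with $y=(X_*)_I$. With probability tending to one, we obtain $\xi'\in\Xires$ such that $|\xi'|\le1$, $|X_*-\xi'|\le\sqrt{\sigma_L}$, and $q$ coordinates of $X_*-\xi'$ vanish. By Lemma~\ref{peaks}(ii), $b_L(X_*-\xi')\ge1/2$. Lemma~\ref{dominate} now shows that, with probability tending to one,
\begin{equation}\label{support}
|\xires|\le c_L\qquad\text{and}\qquad b_L(X_*-\xires)>0 .
\end{equation}
By Lemma~\ref{miss} applied to $A$, and Lemma~\ref{peaks}(iii), with probability tending to one either $|\xires|>\rho$ or
\begin{equation}\label{ridge}
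|X_*-\xires|\le2\sqrt{\sigma_L}\qquad\text{and}\qquad\min_l|(X_*-\xires)_l|\le\delta_L .
\end{equation}
In either case,
\begin{equation}\label{lower}
|\xires|\ge\min\Big\{\rho,\ \min_l|(X_*)_l|-\delta_L\Big\}.
\end{equation}
On $\Omega_n$ we have $n\ge\sqrt L$, so $\sigma_L\ge\min(1,\sqrt{\epsilon_n})$. Hence $(\epsilon_n+\delta_L)/\sigma_L\to0$ in probability. On the other hand, $\min_l|(X_*)_l|/\sigma_L$ converges in law to a strictly positive variable. Part (c) follows from \eqref{lower}.

\emph{Part (d).} Now Lemma~\ref{miss} applies to the whole of $\Xires$. So \eqref{support} implies \eqref{ridge} with probability tending to one, and $|\xires|\le|X_*|+2\sqrt{\sigma_L}=o_p(1)$.

For the likelihood ratio, let $\xi'$ be a point of $\mathcal G$ in the unit ball. As in Step~1, any $\xi$ with $M_n(\xi)\ge M_n(\xi')-1$ has norm at most $c_L$ and lies within $\delta_L$ of $\mathcal G$. By Lemma~\ref{miss}, with probability tending to one $\Xires$ contains no such point. The likelihood ratio statistic is then at least $2n$.
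\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Proposition~\ref{moments} shows that (ii) implies (i). If $\alpha\le q_s$, then $q_s\ge2$. Apply Theorem~\ref{main} with $q=q_s$ and $\epsilon_n=n^{-1/4}$. The resulting model satisfies the hypotheses of (i). Its restricted strong M-estimators are consistent but not $\sqrt n$-consistent, so \eqref{proj} fails.
\end{proof}

\begin{proof}[Proof of Remark~\ref{incons}]
Repeat the construction with $\sigma_k=1$ for all $k$. Lemmas~\ref{dominate} and \ref{miss}, and parts (a) and (b), used only $k^{-1/(2q)}\le\sigma_k\le1$, so they remain valid. With $\rho$ and $C_0$ as in part (c), put $\rho'=\min\{\rho,1/(1+C_0)\}$. Now $X_*$ converges in law to $N(0,I_p)$, so the event
\[
\Big\{|X_*|\le\rho',\ \min_l|(X_*)_l|\ge\frac{\rho'}{2\sqrt p}\Big\}
\]
has positive limiting probability. On this event the point $\xi'$ of part (c) exists, and \eqref{lower} holds outside a set of vanishing probability. Therefore $\liminf_n\pr\{|\xires|\ge\rho'/(3\sqrt p)\}>0$.
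\end{proof}

\begin{proof}[Proof of Corollary~\ref{rank}]
Let $\nu=\min(k_1,r)$. Suppose that a matrix is within $\delta$ of a matrix of rank below $\nu$. Then its leading $\nu\times\nu$ block has smallest singular value at most $\delta$. So some column of that block is within $\sqrt\nu\,\delta$ of the span of the others. By Fubini's theorem, such matrices of norm at most $R$ have volume at most $CR^{p-1}\delta$. Every rank restriction is therefore thin.

The dimension $d(k_1+r-d)$ increases with $d$, and it lies between $3$ and $p-1$ for $1\le d<\nu$. The result follows from Theorem~\ref{main} with $q=d_0(k_1+r-d_0)$.
\end{proof}

\end{document}
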